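# Efficient Estimation at All Confidence Levels for Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Independent Component Analysis (ICA), semiparametric efficiency has so far meant a Gaussian limit law at the scale $n^{-1/2}$. The $R$-estimators of Hallin and Mehta (2015) have the optimal limit at one preselected $k$-tuple of component densities. The estimators of Chen and Bickel (2006) and Starck (2025) have it over classes of smooth densities with finite variance. A limit law, however, does not describe errors whose probability tends to zero. We construct an estimator of the mixing matrix that is efficient at all confidence levels simultaneously, down to error probabilities that are exponentially small in $n$. The components need only be nondegenerate, with at most one of them Gaussian. For any $\eta>0$, the error in a given direction exceeds $t$ with probability at most $3\exp\{-nt^2/(2(v+\eta))\}$, where $v$ is the semiparametric variance bound. This holds for every $n$, for every $t$ below a threshold that does not depend on $n$, and uniformly over a fixed neighborhood of the underlying distribution. We show that no estimator achieves a constant smaller than $v$. The same estimator has the efficient limit law, satisfies a moderate deviation principle at every intermediate scale, and is locally Bahadur efficient. In contrast, every method that decorrelates the sample, such as FOBI or FastICA, has error exponent zero already under logistic components.

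## 1 Introduction

### 1.1 Independent Component Analysis (ICA) beyond the root-$n$ scale

In the independent component model, a $k$-dimensional observation is an unknown linear transform of $k$ independent variables. The matrix of that transform, the *mixing matrix*, is the parameter of interest, and the $k$ component distributions are infinite-dimensional nuisances. The semiparametric information bound for this problem is well understood (Amari and Cardoso 1997; Chen and Bickel 2006), and two routes towards it have been explored.

The first one relies on ranks. Ilmonen and Paindaveine (2011) treated symmetric components, and Hallin and Mehta (2015) removed the symmetry requirement. The main result of the latter paper (their Proposition 3.1) starts from a reference $k$-tuple of densities $f$ and from a root-$n$ consistent preliminary estimator, whose existence is assumed. It states that a one-step $R$-estimator is asymptotically normal under regular densities $g$, and semiparametrically efficient when $g=f$. Regularity is guaranteed there by positivity, absolute continuity, finite variances, and finite information for location and scale.

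The second route adapts to the unknown densities. Chen and Bickel (2006) estimate the scores by splines, and obtain efficiency under smoothness and tail conditions. Starck (2025) optimally weights a continuum of moment conditions, and obtains efficiency for continuously differentiable densities with finite variance. Other recent work provides optimal rates in high dimension (Auddy and Yuan 2023) and the limit law of the distance covariance estimator (Martinoli et al. 2026), both under moment conditions.

All these efficiency statements concern errors of order $n^{-1/2}$, that is, a fixed confidence level. One would like the Gaussian approximation $\exp(-nt^2/2v)$ to the probability of an error of size $t$ to remain valid much further, up to values of $t$ that do not shrink with $n$. That is efficiency in the sense of Bahadur (1960). It is a much stronger requirement than asymptotic normality: we show in Section 4 that, for the most popular ICA methods, error probabilities need not decrease exponentially at all.

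Lower bounds in this range are known for general models (Bahadur 1960; Ermakov 2004, 2025). The closest upper bound we know of in a semiparametric problem is due to Gupta et al. (2023). They estimate the center of a symmetric univariate distribution with a sharp sub-Gaussian constant, by a procedure that is given the confidence level and a smoothing radius. To our knowledge, no ICA estimator has been shown to have the efficient constant beyond the root-$n$ scale.

We construct such an estimator here. Our main result, Proposition 3.2, strengthens that of Hallin and Mehta (2015) in three respects.

1. The limit law is extended to a finite-sample exponential inequality with the optimal constant. One estimator, which is not told the confidence level, is efficient at all scales from $n^{-1/2}$ to small constants. This is the principal contribution.
2. Efficiency holds at every distribution in the model, and the inequality is uniform over neighborhoods that do not shrink with $n$.
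3. No density, moment or preliminary estimator is assumed to exist.

The estimator starts from a Hodges–Lehmann type $R$-estimator and computes one-step corrections of increasing resolution. A stopping rule prevents the fine resolutions, which are needed for efficiency at small scales, from doing harm at large ones.

### 1.2 Notation, identifiability, and assumptions

We use the normalization of Ilmonen and Paindaveine (2011). Let $k\ge2$. Given a nonsingular $k\times k$ matrix $\Lambda$, scale its columns to unit length, order them so that each diagonal entry strictly dominates in absolute value the entries to its right, and divide each column by its diagonal entry. Call the result $\Pi(\Lambda)$. The map $\Pi$ is defined and smooth on an open set of full measure, and is invariant under permutation and rescaling of columns. Its range $\mathcal M$ is open in the space of matrices with unit diagonal.

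The observations $X_1,\dots,X_n$ are independent copies of
$$X=LZ,\qquad L\in\mathcal M, \tag{1}$$
where location is absorbed into $Z$. Our only standing assumption is the following.

**(A1)** The components $Z_1,\dots,Z_k$ of $Z$ are independent, none is almost surely constant, and at most one is Gaussian.

Let $\mathcal P$ be the set of all resulting distributions of $X$. Each $P\in\mathcal P$ determines its mixing matrix $L_P$ (Comon 1994; the argument is recalled in Section A.3).

Matrices with zero diagonal, such as estimation errors, are identified with vectors of $\mathbb R^d$, $d=k(k-1)$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\operatorname{diag}$ and $\operatorname{odiag}$ for the diagonal and off-diagonal parts of a matrix. The empirical distribution is $\mathbb P_n$, and $Rh$ or $R[h]$ stands for $\int h\,dR$. Probability measures on $\mathbb R^k$ are compared through
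$$\|R_1-R_2\|:=\sup_{W\in\mathbb R^{k\times k},\,z\in\mathbb R^k}\big|R_1(Wx\le z)-R_2(Wx\le z)\big|,$$
with componentwise inequalities. This distance is dominated by total variation. Every ball around $P$ therefore contains distributions whose components have atoms or lack moments.

The sets $\{Wx\le z\}$ form a Vapnik–Chervonenkis class. Hence, under $Q^n$, the variable $\|\mathbb P_n-Q\|$ has mean at most $c_kn^{-1/2}$, and it exceeds its mean by $u$ with probability at most $e^{-2nu^2}$ (Boucheron et al. 2013, Chapters 6 and 13). Since $2(u-b)^2\ge u^2-2b^2$, we obtain, with $K_0=\exp(2c_k^2)$,
$$Q^n\big(\|\mathbb P_n-Q\|>u\big)\le K_0e^{-nu^2}\qquad\text{for all }Q,\ n\ge1,\ u>0. \tag{2}$$

## 2 Semiparametric information and deviation bounds

### 2.1 The efficient covariance matrix

Fix $P\in\mathcal P$ and write $L=L_P$. Let $\sigma_j^2\in(0,\infty]$ be the variance of $Z_j$, and $\mu_j$ its mean when $\sigma_j^2<\infty$. If $Z_j$ has an absolutely continuous density $f_j$, put $\varphi_j=-f_j'/f_j$ and $\mathcal I_j=\mathrm E\varphi_j^2(Z_j)$. Otherwise, put $\mathcal I_j=\infty$.

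Recall that $\mathrm E\varphi_j(Z_j)=0$ if $\mathcal I_j<\infty$, and that $\mathrm E[\varphi_j(Z_j)Z_j]=1$ if moreover $\sigma_j^2<\infty$. Consequently $\mathcal I_j\sigma_j^2\ge1$, with equality only for Gaussian $Z_j$. Under (A1), the quantities $\gamma_{pq}:=\mathcal I_p\sigma_q^2$ thus satisfy $\gamma_{pq}\gamma_{qp}>1$ for $p\neq q$.

With a perturbation $H\in\mathbb R^d$ of $L$ we associate $\Theta=(\theta_{pq}):=\operatorname{odiag}(L^{-1}H)$. This correspondence is one-to-one, with inverse $H=L(\Theta-\operatorname{diag}(L\Theta))$. With the convention $\infty\cdot0=0$, define
$$\mathcal J_P(H):=\sum_{p\ne q}\big(\gamma_{pq}\theta_{pq}^2+\theta_{pq}\theta_{qp}\big).$$
This is a positive definite quadratic form on the subspace where it is finite. On that subspace,
$$\mathcal J_P(H)=\mathrm E\,\ell_H^2(Z),\qquad \ell_H(z):=\sum_{p\neq q:\ \theta_{pq}\ne0}\theta_{pq}\,\varphi_p(z_p)(z_q-\mu_q), \tag{3}$$
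because terms attached to different unordered pairs $\{p,q\}$ are orthogonal.

The *efficient covariance matrix* $V_P$ is defined by
$$a^\top V_P\,a:=\max_H\{2a^\top H-\mathcal J_P(H)\},\qquad a\in\mathbb R^d. \tag{4}$$
Explicitly, $V_P$ is the covariance matrix of $L(G-\operatorname{diag}(LG))$, where $G$ has zero diagonal, the pairs $(G_{pq},G_{qp})$, $p<q$, are independent, and
$$\operatorname{Var}G_{pq}=\frac1{\gamma_{pq}-1/\gamma_{qp}},\qquad \operatorname{Cov}(G_{pq},G_{qp})=\frac{-1}{\gamma_{pq}\gamma_{qp}-1}.$$

When the component densities $g$ satisfy the conditions of Hallin and Mehta (2015), $\mathcal J_P$ is the quadratic form of their efficient information matrix $\Gamma^*_{L;g}$, so that $V_P=(\Gamma^*_{L;g})^{-1}$. When some $\gamma_{pq}$ is infinite, $V_P$ is singular. This agrees with the superefficiency under heavy tails observed by Shereshevski et al. (2001).

### 2.2 Lower bounds for deviation probabilities

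The matrix $V_P$ limits what can be achieved well beyond the root-$n$ scale. Part (i) of the next proposition is a finite-sample version, for the present model, of the local minimax bounds of Ermakov (2004). Part (ii) evaluates the classical bound of Bahadur (1960). It is the only place where we use the following condition, which holds for logistic densities and for Student densities with finite variance.

**(A2)** Each $Z_j$ has finite variance and a positive density whose score $\varphi_j$ has a bounded continuous derivative.

**Proposition 2.1.** *Let $P\in\mathcal P$ and $a\in\mathbb R^d$ be such that $v:=a^\top V_Pa>0$.*

*(i) For every $\eta\in(0,v)$, there exist $c,C,\rho>0$ such that, for all $n\ge1$, all $t\in(0,\rho]$ and every estimator $\check L$,*
$$\sup_{Q\in\mathcal P:\ \|Q-P\|\le Ct}Q^n\big(|a^\top(\check L-L_Q)|>t\big)\ \ge\ c\exp\Big(-\frac{nt^2}{2(v-\eta)}\Big).$$

*(ii) If $P$ satisfies (A2), every sequence of estimators $\check L$ that is consistent on $\mathcal P$ satisfies*
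$$\limsup_{t\downarrow0}\ \limsup_{n\to\infty}\ -\frac1{nt^2}\log P^n\big(|a^\top(\check L-L_P)|>t\big)\le\frac1{2v}.$$

In (i), the estimator may depend on $t$ and on $P$.

### 2.3 Bounded versions of the efficient influence function

The scores (3) are unbounded, and their averages need not have exponential tails. We replace them with bounded estimating functions.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$, and let $\chi_M=\chi(\cdot/M)$. For positive integers $M,r,s$ and for $p<q$, consider the following functions of $z=L^{-1}x$:
$$w=\prod_{j=1}^k\chi_M(z_j),\qquad u_1=(\tanh z_p)^r,\qquad u_2=(\tanh z_q)^s.$$
For $L\in\mathcal M$ and any probability measure $R$, put
$$\Psi(L,R):=R[w]\,R[wu_1u_2]-R[wu_1]\,R[wu_2]. \tag{5}$$
The derivative of $\Psi$ with respect to $R$ is represented by
$$\xi(x;L,R):=R[wu_1u_2]\,w+R[w]\,wu_1u_2-R[wu_2]\,wu_1-R[wu_1]\,wu_2 .$$
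Weighting by a product function preserves independence, a device used by Anderson et al. (2015) under the name of damping. Hence $\Psi(L,R)=0$ and $R\xi=2\Psi=0$ whenever $L^{-1}x$ has independent components under $R$. Since $w$ has compact support, $\Psi$ is smooth in $L$ for every $R$.

At *resolution* $N$, stack these quantities over all $M,r,s\le N$ and $p<q$ into vectors $\Psi_N$ and $\xi_N$. Define the following functions of $(L,R)$:
$$D_N:=\frac{\partial\Psi_N}{\partial L},\qquad \Sigma_N:=R[\xi_N\xi_N^\top]+\frac1N I,\qquad \Gamma_N:=D_N^\top\Sigma_N^{-1}D_N .$$
Let $B_N:=\Gamma_N^{-1}D_N^\top\Sigma_N^{-1}$ if $\Gamma_N\ge I/N$, and $B_N:=0$ otherwise. The representation
$$H^\top\Gamma_NH=\max_\lambda\Big\{2\lambda^\top D_NH-R\big[(\lambda^\top\xi_N)^2\big]-|\lambda|^2/N\Big\} \tag{6}$$
shows that $\Gamma_N(L,R)$ is nondecreasing in $N$. For $P\in\mathcal P$, write
$$\Gamma_N(P):=\Gamma_N(L_P,P),\qquad \psi_{N,P}:=-B_N(L_P,P)\,\xi_N(\cdot\,;L_P,P).$$

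Approaching an efficiency bound through a growing family of optimally weighted moment conditions is a classical idea (Chamberlain 1987; Newey 1988; Carrasco and Florens 2000), applied to ICA by Starck (2025). The next result shows that the family (5) recovers all the information under (A1) alone.

**Proposition 2.2.** *Let $P\in\mathcal P$. Then:*

*(i) $H^\top\Gamma_N(P)H\uparrow\mathcal J_P(H)$ for every $H\in\mathbb R^d$;*

*(ii) $\Gamma_N(P)$ is invertible for large $N$, and $\Gamma_N(P)^{-1}\downarrow V_P$;*

*(iii) $P[\psi_{N,P}\,\psi_{J,P}^\top]\to V_P$ as $N,J\to\infty$.*

## 3 Estimation of the mixing matrix

### 3.1 A preliminary $R$-estimator

For our purposes, the preliminary estimator must itself have sub-Gaussian errors. We obtain one by minimizing a rank test statistic, in the manner of Hodges and Lehmann (1963). For a $k\times k$ matrix $W$ whose rows have unit length, let
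$$K(W,R):=\sup_z\Big|R(Wx\le z)-\prod_{j=1}^kR\big((Wx)_j\le z_j\big)\Big|.$$
Then $K(W,\mathbb P_n)$ is the supremum form of the independence statistic of Blum et al. (1961), and depends only on the componentwise ranks of $WX_1,\dots,WX_n$. Contrasts of this type were proposed for ICA by Kirshner and Póczos (2008). Here the data are not whitened beforehand.

Since $K(\cdot,\mathbb P_n)$ takes finitely many values, it has a minimizer $\tilde W$. The set of pairs formed by a sample and a minimizer is semialgebraic, so $\tilde W$ can be chosen as a semialgebraic, hence measurable, function of the sample (van den Dries 1998, Chapter 6). Put $\tilde L:=\Pi(\tilde W^{-1})$ if this is defined, and $\tilde L:=I$ otherwise.

**Proposition 3.1.** *For every $P\in\mathcal P$, there exist $\rho,C>0$ such that, for all $Q\in\mathcal P$ with $\|Q-P\|\le\rho$:*

*(i) $|L_Q-L_P|\le C\|Q-P\|$;*

*(ii) $|\tilde L-L_Q|\le C\|\mathbb P_n-Q\|$ for every sample such that $\|\mathbb P_n-Q\|\le\rho$.*

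In view of (2), $\tilde L$ is root-$n$ consistent throughout $\mathcal P$ and has locally sub-Gaussian errors. The constant obtained in this way is not the efficient one.

### 3.2 One-step corrections and data-driven choice of the resolution

The one-step estimator at resolution $N$ is
$$\hat L_N:=\tilde L-B_N(\tilde L,\mathbb P_n)\,\Psi_N(\tilde L,\mathbb P_n).$$
A fixed $N$ loses information in general. On the other hand, the range of errors over which $\hat L_N$ can be linearized shrinks as $N$ grows. We resolve this conflict by doubling the resolution until the estimate moves by more than a rapidly decreasing threshold.

Let $\hat N$ be the largest $N\in\{1,2,4,8,\dots\}$ such that $N\le\max(1,\log n)$ and
$$|\hat L_J-\hat L_{J/2}|\le e^{-J}\qquad\text{for all powers of two } J \text{ with } 2\le J\le N. \tag{7}$$
Our estimator is
$$\hat L:=\hat L_{\hat N}. \tag{8}$$
Comparing successive estimators is the idea of Lepski (1990), and Devroye et al. (2016) used a related device to estimate a mean at many confidence levels at once. The thresholds in (7) depend neither on $n$ nor on any variance.

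For small $t>0$, let $N(t)$ be the unique power of two in the interval $\big(\tfrac23\log\tfrac1t,\ \tfrac43\log\tfrac1t\big]$. At scale $t$, the resolutions below $N(t)$ all pass the test (7), while those above $N(t)$ can move the estimator by only $o(t)$ in total. This gives a deterministic linearization at every scale.

**Lemma 3.1.** *Let $P\in\mathcal P$ and $A>0$. There exists $\rho>0$ with the following property. If $Q\in\mathcal P$, $\|Q-P\|\le\rho$ and $n^{-3/4}\le t\le\rho$, then every sample with $\|\mathbb P_n-Q\|\le At$ satisfies*
$$\min_{N\in\{N(t)/2,\,N(t)\}}\big|\hat L-L_Q-\mathbb P_n\psi_{N,Q}\big|\le3t^{4/3}.$$

### 3.3 Efficiency at all confidence levels

We can now state the main result.

**Proposition 3.2.** *Let $P\in\mathcal P$, and let $\hat L$ be the estimator (8).*

*(i) For every $\eta>0$, there exists $\rho>0$ such that*
$$Q^n\big(a^\top(\hat L-L_Q)>t\big)\ \le\ 3\exp\Big(-\frac{nt^2}{2(a^\top V_Pa+\eta)}\Big) \tag{9}$$
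*for all $n\ge1$, all $t\in(0,\rho]$, all unit vectors $a$, and all $Q\in\mathcal P$ with $\|Q-P\|\le\rho$.*

*(ii) If $Q_n\in\mathcal P$ and $\|Q_n-P\|=O(n^{-1/2})$, then $n^{1/2}(\hat L-L_{Q_n})$ converges in law to $\mathcal N(0,V_P)$ under $Q_n^n$.*

*(iii) Let $t_n>0$ satisfy $t_n\to0$ and $nt_n^2\to\infty$, and let $Q_n\in\mathcal P$ satisfy $\|Q_n-P\|=O(t_n)$. Then, under $Q_n^n$, the vector $(\hat L-L_{Q_n})/t_n$ obeys the large deviation principle with speed $nt_n^2$ and rate function $\mathcal J_P/2$. That is, for every Borel set $F\subset\mathbb R^d$, all limit points of*
$$-\frac1{nt_n^2}\log Q_n^n\big((\hat L-L_{Q_n})/t_n\in F\big)$$
*lie between the infima of $\mathcal J_P/2$ over the closure and over the interior of $F$.*

By Proposition 2.1(i), the constant $a^\top V_Pa$ in (9) cannot be lowered, even by an estimator designed for a single value of $t$. Part (ii) is the limit law that Hallin and Mehta (2015) obtain when their reference density happens to be the true one. Parts (i) and (iii) carry that optimality to all larger local scales.

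**Corollary 3.1.** *Let $P\in\mathcal P$, let $a$ be a unit vector, and put $v=a^\top V_Pa$.*

*(i) As $t\to0$ and $nt^2\to\infty$, with the convention $1/0=\infty$,*
$$-\frac1{nt^2}\log P^n\big(|a^\top(\hat L-L_P)|>t\big)\to\frac1{2v}.$$
*The same limit results from first taking the upper or lower limit in $n$ and then letting $t\downarrow0$. In particular, $\hat L$ attains the Bahadur bound of Proposition 2.1(ii).*

*(ii) Let $0<\delta_n\le1/2$ and $\log(1/\delta_n)=o(n)$. Denoting by $\Phi$ the standard normal distribution function, the $(1-\delta_n)$-quantile of $|a^\top(\hat L-L_P)|$ under $P^n$ is*
$$\big(\sqrt v+o(1)\big)\,n^{-1/2}\,\Phi^{-1}(1-\delta_n/2).$$

## 4 Comparison with methods based on whitening

FOBI, JADE, FastICA and Kernel-ICA, in their usual forms, whiten the data with the sample covariance matrix and then look for a rotation. Their estimated components are therefore uncorrelated in the sample. This feature alone rules out any inequality like (9), whatever the constants.

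**Proposition 4.1.** *Let $P\in\mathcal P$ have finite second moments, and assume that $\log\Pr(x\le Z_j\le2x)=o(x^2)$ as $x\to\infty$ for $j=1,2$. Let $\check L$ be an estimator such that the sample covariance matrix of $\check L^{-1}X_1,\dots,\check L^{-1}X_n$ is diagonal. Then, for some $t_0>0$,*
$$n^{-1}\log P^n\big(|\check L-L_P|>t_0\big)\to0 .$$

The assumptions hold for logistic and Laplace components, and for Student components with finite variance.

Our results have some limitations. The radius $\rho$ in (9) depends on $P$ and $\eta$ and is not explicit. In directions where $a^\top V_Pa=0$, we show that errors are smaller than at any Gaussian rate, but we do not identify their exact order. Only the preliminary step is rank-based, since the corrections use the values of the residuals. Finally, $\tilde L$ requires a global minimization, and we make no claim about numerical performance.

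## A Supplemental material: Proofs

The constants $C$ and $c$ may change from line to line. They never depend on $n$, $N$, $t$, $Q$ or the sample.

### A.1 Proof of Proposition 2.1

Write $L=L_P$. The maximizer $H^*$ in (4) satisfies $a^\top H^*=\mathcal J_P(H^*)=v$. Put $H=H^*/v$, so that $a^\top H=1$ and $\mathrm E\ell_H^2=1/v$.

*Step 1: a least favorable path.* Whenever $\theta_{pq}\ne0$, both $\mathcal I_p$ and $\sigma_q^2$ are finite. For each such pair, consider the shear
$$S^{pq}_\varepsilon(z)=z+\varepsilon\theta_{pq}(z_q-\mu_q)e_p,$$
where $e_p$ is the $p$th basis vector. Let $S_\varepsilon$ be the composition of these shears in a fixed order. It is affine, and its linear part $T_\varepsilon=I+\varepsilon\Theta+O(\varepsilon^2)$ has determinant one.

Let $P_\varepsilon$ be the law of $LS_\varepsilon(Z)$. Translations can be absorbed into the components, so $P_\varepsilon\in\mathcal P$ for small $\varepsilon$, with
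$$L_{P_\varepsilon}=LT_\varepsilon\operatorname{diag}(LT_\varepsilon)^{-1}=L+\varepsilon H+O(\varepsilon^2). \tag{10}$$

*Step 2: differentiability in quadratic mean.* Let $\nu=\bigotimes_j\nu_j$, where $\nu_j$ is Lebesgue measure if $\mathcal I_j<\infty$ and the law of $Z_j$ otherwise. Then $Z$ has $\nu$-density $g^2$, where $g=\prod_{j:\,\mathcal I_j<\infty}f_j^{1/2}$.

Each shear preserves $\nu$. The operators $\mathsf U^{pq}_\varepsilon h=h\circ(S_\varepsilon^{pq})^{-1}$ are therefore unitary on $L^2(\nu)$. They tend strongly to the identity as $\varepsilon\to0$, as one checks on continuous functions with compact support.

If $\mathcal I_p<\infty$, the map $b\mapsto f_p^{1/2}(\cdot-b)$ is Lipschitz into $L^2(\mathbb R)$, with derivative $\varphi_pf_p^{1/2}/2$ at zero. Since $\sigma_q^2<\infty$, dominated convergence gives
$$\varepsilon^{-1}(\mathsf U^{pq}_\varepsilon g-g)\to\tfrac12\theta_{pq}\varphi_p(z_p)(z_q-\mu_q)\,g\qquad\text{in }L^2(\nu).$$
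Now apply repeatedly the identity $\mathsf U_1\mathsf U_2g-g=\mathsf U_1(\mathsf U_2g-g)+(\mathsf U_1g-g)$. The root density $g_\varepsilon$ of $S_\varepsilon(Z)$ then satisfies
$$g_\varepsilon=g+\tfrac12\varepsilon\,\ell_H\,g+o(\varepsilon)\qquad\text{in }L^2(\nu). \tag{11}$$
Hence $\|P_\varepsilon-P\|=O(\varepsilon)$ and $\varrho:=\int gg_\varepsilon\,d\nu=1-\varepsilon^2/(8v)+o(\varepsilon^2)$.

*Step 3: a testing bound.* On $\{gg_\varepsilon>0\}$, let $y=\log(g_\varepsilon/g)$, and let $\pi$ be the probability measure with $\nu$-density $gg_\varepsilon/\varrho$. On that set,
$$(g_\varepsilon-g)^2=2gg_\varepsilon(\cosh y-1),\qquad g_\varepsilon^2-g^2=2gg_\varepsilon\sinh y .$$
The first identity gives $\pi[y^2]=O(\varepsilon^2)$.

Put $\omega=|\sinh y-y|/(\cosh y-1)\in[0,1]$ on that set, with $\omega=0$ where $y=0$, and put $\omega=1$ off it. Since $\int(g_\varepsilon^2-g^2)\,d\nu=0$, the two identities and (11) give
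$$2\varrho\,|\pi[y]|\le\int(g_\varepsilon-g)^2\omega\,d\nu\le\tfrac12\varepsilon^2\,\mathrm E[\ell_H^2\omega]+o(\varepsilon^2)=o(\varepsilon^2).$$
The last equality holds because $g_\varepsilon/g\to1$, and thus $\omega\to0$, in probability under the law of $Z$.

By Jensen's inequality,
$$\begin{aligned}\int\min(dP^n,dP_\varepsilon^n)&=\varrho^n\int e^{-|y_1+\dots+y_n|}\,d\pi^n\ \ge\ \varrho^n\exp\big(-n|\pi[y]|-(n\pi[y^2])^{1/2}\big)\\&\ge\exp\Big(-\frac{n\varepsilon^2}{8v}(1+o(1))-Cn^{1/2}\varepsilon\Big),\end{aligned} \tag{12}$$
where the $o(1)$ term depends on $\varepsilon>0$ but not on $n$.

Fix $\delta>0$ and take $\varepsilon=(2+\delta)t$. By (10), $a^\top(L_{P_\varepsilon}-L)>2t$ for small $t$. No estimate can then be within $t$ of both $a^\top L$ and $a^\top L_{P_\varepsilon}$. The two error probabilities therefore add up to at least (12). Since $Cn^{1/2}\varepsilon\le\delta n\varepsilon^2+C^2/(4\delta)$, part (i) follows by choosing $\delta$, and then $\rho$, small enough.

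*Step 4: the Bahadur bound.* Assume (A2), and let $f=\prod_jf_j$ and $Y=S_\varepsilon(Z)-Z=(T_\varepsilon-I)(Z-\mu)$. As $S_\varepsilon$ preserves volume, the Kullback–Leibler divergence of $P_\varepsilon$ from $P$ equals $\mathrm E[\log f(Z)-\log f(Z+Y)]$. Taylor's formula, dominated convergence and the identity $\mathrm E\varphi_p'(Z_p)=\mathcal I_p$ yield
$$\mathrm{KL}(P_\varepsilon,P)=\operatorname{tr}(T_\varepsilon-I)+\frac{\varepsilon^2}2\sum_{p\ne q}\gamma_{pq}\theta_{pq}^2+o(\varepsilon^2).$$
Expanding $\log\det T_\varepsilon=0$ gives $\operatorname{tr}(T_\varepsilon-I)=\frac12\varepsilon^2\operatorname{tr}\Theta^2+O(\varepsilon^3)$. Thus $\mathrm{KL}(P_\varepsilon,P)=\varepsilon^2/(2v)+o(\varepsilon^2)$.

Take $\varepsilon=(1+\delta)t$ with $t$ small. By consistency and (10), the events $F_n=\{|a^\top(\check L-L)|>t\}$ satisfy $P_\varepsilon^n(F_n)\to1$. For such events, Stein's lemma states that $\liminf_n n^{-1}\log P^n(F_n)\ge-\mathrm{KL}(P_\varepsilon,P)$ (Dembo and Zeitouni 1998, Section 3.4). Letting $t\downarrow0$ and then $\delta\downarrow0$ proves (ii). $\square$

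### A.2 Proof of Proposition 2.2

All quantities are evaluated at $(L_P,P)$, and the coordinates of $\xi_N$ are viewed as functions of $z$.

*Step 1: a variational formula.* A coordinate $\xi$ of $\xi_N$ vanishes if $P[w]=0$. Otherwise,
$$\xi=P[w]\;w\,(u_1-\bar u_1)(u_2-\bar u_2),\qquad \bar u_i=P[wu_i]/P[w]. \tag{13}$$
It is thus a product $\prod_jh_j(z_j)$ of $C^1_c$ functions with $\mathrm Eh_p(Z_p)=\mathrm Eh_q(Z_q)=0$. By independence, any such product satisfies
$$\mathrm E[\partial_j\xi]=0\ \text{ for all }j,\qquad \mathrm E[Z_l\,\partial_j\xi]=0\ \text{ unless }\{j,l\}=\{p,q\}. \tag{14}$$
The corresponding coordinate of $D_NH$ is $-\mathrm E[\nabla\xi(Z)^\top L^{-1}HZ]$. By (14), it equals $-\mathsf D\xi$, where
$$\mathsf D\xi:=\sum_{j\ne l}\theta_{jl}\,\mathrm E[Z_l\,\partial_j\xi].$$
Let $\Xi$ be the linear span of the functions (13), over all resolutions. By (6),
$$H^\top\Gamma_NH\ \uparrow\ \mathcal J_\infty(H):=\sup_{\xi\in\Xi}\{2\mathsf D\xi-\mathrm E\xi^2\}.$$

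If $\mathcal J_P(H)<\infty$, then (14) and integration by parts give $\mathsf D\xi=\mathrm E[\ell_H\xi]$ on $\Xi$. By (3), it follows that $\mathcal J_\infty\le\mathcal J_P$. Steps 2 to 4 prove the reverse inequality.

*Step 2: reduction to pairs.* Let $\mathcal T_j=\{h\in C_c^1(\mathbb R):\mathrm Eh(Z_j)=0\}$. Take $h_1\in\mathcal T_p$ and $h_2\in\mathcal T_q$, and let $M$ be so large that $P[w]>0$ and $\chi_M=1$ on their supports. By the Weierstrass theorem, $h_1$ and $h_2$ are limits in $C^1[-2M,2M]$ of polynomials in $\tanh$. Expression (13) is bilinear in $(u_1,u_2)$ and is unaffected by additive constants. Hence $w\,h_1(z_p)h_2(z_q)$ is a $C^1$-limit of elements of $\Xi$ supported in $[-2M,2M]^k$.

Given $\zeta_{pq}$ in the algebraic tensor products $\mathcal T_p\otimes\mathcal T_q$, we may therefore use $\xi=w\sum_{p<q}\zeta_{pq}(z_p,z_q)$ in the supremum, for all large $M$. Let $M\to\infty$, and use (14) and the orthogonality of the $\zeta_{pq}$. This gives
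$$\mathcal J_\infty(H)\ge\sum_{p<q}\ \sup_{\zeta\in\mathcal T_p\otimes\mathcal T_q}\{2\mathsf D_{pq}\zeta-\mathrm E\zeta^2\}, \tag{15}$$
where
$$\mathsf D_{pq}=\theta_{pq}\,\alpha_p\otimes\beta_q+\theta_{qp}\,\beta_p\otimes\alpha_q,\qquad \alpha_j(h)=\mathrm Eh'(Z_j),\qquad\beta_j(h)=\mathrm E[Z_jh(Z_j)].$$

*Step 3: a one-dimensional fact.* Suppose that
$$|c_1\alpha_j(h)+c_2\beta_j(h)|\le C\,(\mathrm Eh^2(Z_j))^{1/2}\qquad\text{for all }h\in\mathcal T_j. \tag{16}$$
We claim that $c_2\ne0$ implies $\sigma_j^2<\infty$, and that $c_1\ne0$ implies $\mathcal I_j<\infty$.

For large $M$, let $b_M(z)=(z-m_M)\chi_M(z)$, where $m_M=\mathrm E[Z_j\chi_M]/\mathrm E\chi_M\in[-2M,2M]$. Then $b_M\in\mathcal T_j$. The derivatives $b_M'$ are uniformly bounded and equal one on $[-M,M]$, so $\alpha_j(b_M)\to1$. With $Z_j^*$ an independent copy of $Z_j$,
$$\mathrm Eb_M^2\le\mathrm E[(Z_j-m_M)^2\chi_M]=\beta_j(b_M)=\frac{\mathrm E[(Z_j-Z_j^*)^2\chi_M(Z_j)\chi_M(Z_j^*)]}{2\,\mathrm E\chi_M}\to\sigma_j^2 .$$
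If $c_2\ne0$, then (16) gives $\beta_j(b_M)\le C+C\beta_j(b_M)^{1/2}$, so that $\sigma_j^2<\infty$.

In all cases, therefore, $c_2\beta_j$ is bounded on $\mathcal T_j$ for the $L^2$ seminorm. If $c_1\neq0$, so is $\alpha_j$. For an arbitrary $h\in C_c^1$, the functions $h_M=h-\chi_M\,\mathrm Eh/\mathrm E\chi_M$ belong to $\mathcal T_j$, converge to $h-\mathrm Eh$ in $L^2$, and satisfy $\mathrm Eh_M'\to\mathrm Eh'$. Hence $|\mathrm Eh'|\le C(\mathrm Eh^2)^{1/2}$ for all $h\in C^1_c$. By Theorem 4.2 of Huber (1981, Chapter 4), this inequality implies that $Z_j$ has an absolutely continuous density with $\mathcal I_j<\infty$. The claim is proved.

The same approximation shows that $\mathcal T_j$ is dense among the centered square-integrable functions of $Z_j$.

*Step 4: proof of (i).* We may assume that $\mathcal J_\infty(H)<\infty$. By (15), $|\mathsf D_{pq}\zeta|\le C(\mathrm E\zeta^2)^{1/2}$. Apply this to products $\zeta$ in which one factor is a fixed $b_M$, with $M$ so large that $\alpha(b_M)$ and $\beta(b_M)$ are both nonzero. We obtain (16) for the other factor.

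Doing so for each of the two factors shows that $\theta_{pq}\ne0$ implies $\mathcal I_p<\infty$ and $\sigma_q^2<\infty$, and likewise with $p$ and $q$ exchanged. Thus $\mathcal J_P(H)<\infty$, and $\mathsf D_{pq}\zeta=\mathrm E[\ell_{pq}\zeta]$, where $\ell_{pq}$ collects the terms of $\ell_H$ attached to $\{p,q\}$.

By density, $\ell_{pq}$ is an $L^2$-limit of elements of $\mathcal T_p\otimes\mathcal T_q$. The right-hand side of (15) therefore equals $\sum_{p<q}\mathrm E\ell_{pq}^2=\mathcal J_P(H)$.

*Step 5: proof of (ii).* Since $\mathcal J_P(H)>0$ for $H\ne0$, the kernels of the $\Gamma_N$ are decreasing subspaces with trivial intersection. So $V_N:=\Gamma_N^{-1}$ exists for large $N$, and decreases to a limit $V_\infty$. By (i) and (4), $V_\infty\ge V_P$.

Conversely, put $H_N=V_Na$ and $H_\infty=V_\infty a$. For $N\ge J$,
$$a^\top V_Na=2a^\top H_N-H_N^\top\Gamma_NH_N\le2a^\top H_N-H_N^\top\Gamma_JH_N .$$
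Letting $N\to\infty$ and then $J\to\infty$ gives $a^\top V_\infty a\le2a^\top H_\infty-\mathcal J_P(H_\infty)\le a^\top V_Pa$.

*Step 6: proof of (iii).* For large $N$, we have $\Gamma_N\ge I/N$ and $a^\top\psi_{N,P}=-\lambda_N^\top\xi_N$, where $\lambda_N=\Sigma_N^{-1}D_NV_Na$. For large $J\le N$, pad $\lambda_J$ with zeros. Since $D_N^\top\lambda_J=a$,
$$\lambda_J^\top\Sigma_N\lambda_N=\lambda_N^\top\Sigma_N\lambda_N=a^\top V_Na,\qquad \lambda_J^\top\Sigma_N\lambda_J\le a^\top V_Ja .$$
It follows that
$$P\big[(a^\top\psi_{N,P}-a^\top\psi_{J,P})^2\big]+|\lambda_N-\lambda_J|^2/N\le a^\top(V_J-V_N)a .$$
So $(\psi_{N,P})$ is a Cauchy sequence in $L^2(P)$. Letting $N\to\infty$ and then $J\to\infty$ also shows that $|\lambda_N|^2/N\to0$. Hence
$$P\big[(a^\top\psi_{N,P})^2\big]=a^\top V_Na-|\lambda_N|^2/N\to a^\top V_Pa,$$
and (iii) follows. $\square$

### A.3 Proofs of Proposition 3.1 and Lemma 3.1

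For $h\in C_c^\infty(\mathbb R^k)$, we have $h(y)=(-1)^k\int\mathbb 1\{y\le z\}\,\partial_1\cdots\partial_kh(z)\,dz$. Any two distribution functions $F_1,F_2$ on $\mathbb R^k$ therefore satisfy
$$\Big|\int h\,d(F_1-F_2)\Big|\le\|\partial_1\cdots\partial_kh\|_{L^1}\,\sup|F_1-F_2| . \tag{17}$$
The $L^1$ norm in (17) is unchanged when the arguments of $h$ are permuted or multiplied by nonzero constants.

**Lemma A.1.** *Let $\mathcal B\subset\mathcal M$ be a closed ball. There exist $C,c$ such that the following holds for all $N$, all $L\in\mathcal B$ and all probability measures.*

*(i) $\Psi_N$, $D_N$, $\Sigma_N$, $\Sigma_N^{-1}$, $\Gamma_N$, $B_N$ and $\sup_x|\xi_N|$ are bounded by $CN^c$.*

*(ii) The first five of these are Lipschitz in $(L,R)$, with constant $CN^c$, for the distance $|L_1-L_2|+\|R_1-R_2\|$.*

*(iii) $\big|\Psi_N(L,R_1)-\Psi_N(L,R_2)-(R_1-R_2)\xi_N(\cdot\,;L,R_2)\big|\le CN^c\|R_1-R_2\|^2$.*

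*Proof.* Call a family of smooth functions $h(z)$ *tame* if they are supported in $[-2N,2N]^k$ and their derivatives of each fixed order are bounded by a polynomial in $N$. The functions $w$, $wu_1$, $wu_2$, $wu_1u_2$ with $M,r,s\le N$ are tame. Tameness is preserved by products and by $h\mapsto z_l\partial_jh$.

The derivative of $h(L^{-1}x)$ in the direction $H$ is $-\nabla h(z)^\top L^{-1}Hz$. For tame $h$, the integral $R[h(L^{-1}\cdot)]$ is thus bounded and Lipschitz in $L$, with constants $CN^c$. By (17), it is also Lipschitz in $R$, with a constant of the same form.

The entries of $\Psi_N$, $D_N$ and $\Sigma_N$ are polynomials of bounded degree in such integrals and in the entries of $L^{-1}$. All dimensions are $O(N^3)$. Moreover $\Sigma_N\ge I/N$, and $\Gamma_N\ge I/N$ whenever $B_N\neq0$. This gives (i) and (ii). For (iii), note that (5) is quadratic in $R$, so the remainder consists of products of two integrals of tame functions against $R_1-R_2$. $\square$

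**Proof of Proposition 3.1.**

*Step 1: identifiability.* Suppose that $W$ has nonzero rows and that $WX$ has independent components under $P$. We show that $U=WL_P$ is a permutation matrix up to scaling.

The components of $UZ$ are independent and nondegenerate, so no nontrivial linear combination of them is constant. Hence $U$ is nonsingular. The Darmois–Skitovich theorem states that, if two linear forms in independent variables are independent, every variable entering both with nonzero coefficients is Gaussian. Each column of $U$ that corresponds to a non-Gaussian component thus has exactly one nonzero entry, and these entries lie in distinct rows.

If there is a Gaussian component, the remaining row of $UZ$ is a nonzero multiple of it. Independence then excludes that component from all other rows.

*Step 2: localization.* Let $\mathcal B\subset\mathcal M$ be a closed ball centered at $L_P$. We claim that there is a $\kappa>0$ such that $K(W,P)<\kappa$ implies that $\Pi(W^{-1})$ is defined and lies in $\mathcal B$.

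Otherwise, by compactness, there are counterexamples $W_m\to W$ with $K(W_m,P)\to0$. Apply (17) to the law of $W_mX$ and the product of its marginals, and pass to the limit. This shows that $WX$ has independent components. By Step 1, $\Pi(W^{-1})=L_P$, and continuity gives a contradiction.

Next, observe that $|K(W,R_1)-K(W,R_2)|\le(k+1)\|R_1-R_2\|$. Let $W_Q$ be $L_Q^{-1}$ with its rows normalized, so that $K(W_Q,Q)=0$. Writing $\Delta=\|\mathbb P_n-Q\|$, the definition of $\tilde W$ gives
$$K(\tilde W,Q)\le K(W_Q,\mathbb P_n)+(k+1)\Delta\le2(k+1)\Delta. \tag{18}$$
Both $K(\tilde W,P)$ and $K(W_Q,P)$ are then at most $3(k+1)\rho$. For small $\rho$, it follows that $\tilde L=\Pi(\tilde W^{-1})$ and $L_Q$ lie in $\mathcal B$.

*Step 3: local inversion.* By Proposition 2.2(ii), $D_{N_0}(L_P,P)$ is injective for some $N_0$. By Lemma A.1(ii), we can choose $\mathcal B$, and then $\rho$, so small that
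$$|L_1-L_2|\le C\,|\Psi_{N_0}(L_1,Q)-\Psi_{N_0}(L_2,Q)|\qquad\text{for all }L_1,L_2\in\mathcal B.$$
Take $L_2=L_Q$, where $\Psi_{N_0}(\cdot,Q)$ vanishes. For $L_1=L_P$, Lemma A.1(ii) gives $|\Psi_{N_0}(L_P,Q)|\le C\|Q-P\|$, which proves (i).

For $L_1=\tilde L$, note that $\tilde L^{-1}$ is $\tilde W$ with its rows permuted and rescaled, and that (5) vanishes when $z$ has a product law. By (17), $|\Psi_{N_0}(\tilde L,Q)|\le CK(\tilde W,Q)$. Part (ii) now follows from (18). $\square$

**Proof of Lemma 3.1.** By Proposition 2.2(ii) and Lemma A.1(ii), there exist $N_0$, $\kappa>0$ and a neighborhood $\mathcal O$ of $(L_P,P)$ on which $\Gamma_{N_0}\ge\kappa I$. By monotonicity, $\Gamma_N\ge\kappa I$ on $\mathcal O$ for all $N\ge N_0$. Increasing $N_0$, we may assume that $N_0\ge1/\kappa$. Then, for $N\ge N_0$,
$$B_ND_N=I\ \text{ on }\mathcal O,\qquad B_N\text{ is Lipschitz on }\mathcal O\text{ with constant }CN^c. \tag{19}$$

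Let $\Delta=\|\mathbb P_n-Q\|\le At$. For small $\rho$, Proposition 3.1 shows that $(L_Q,Q)$ and $(\tilde L,\mathbb P_n)$ belong to $\mathcal O$, and that $|\tilde L-L_Q|\le C\Delta$. Since $\Psi_N(L_Q,Q)=0$, Lemma A.1 gives
$$|\Psi_N(\tilde L,\mathbb P_n)|+|\hat L_N-\tilde L|\le CN^c\Delta\qquad\text{for all }N. \tag{20}$$
Since $Q\xi_N(\cdot\,;L_Q,Q)=0$, it also gives
$$\Psi_N(\tilde L,\mathbb P_n)=\mathbb P_n\xi_N(\cdot\,;L_Q,Q)+D_N(L_Q,Q)(\tilde L-L_Q)+O(N^c\Delta^2).$$
By (19) and (20), replacing $B_N(\tilde L,\mathbb P_n)$ with $B_N(L_Q,Q)$ in the definition of $\hat L_N$ causes an error of order $N^c\Delta^2$. The terms in $\tilde L-L_Q$ then cancel, and
$$|\hat L_N-L_Q-\mathbb P_n\psi_{N,Q}|\le CN^c\Delta^2\qquad\text{for all }N\ge N_0. \tag{21}$$

Now let $N=N(t)$. Its definition and the condition $t\ge n^{-3/4}$ imply that
$$N\le\log n,\qquad e^{-N/2}\ge t^{2/3},\qquad e^{-2N}<t^{4/3}.$$
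Since $N$ is of order $\log(1/t)$, for small $\rho$ we have $N/2\ge N_0$, and the bound in (21) is at most $t^{4/3}$ at both resolutions $N/2$ and $N$. For small $\rho$, (20) also gives
$$|\hat L_J-\hat L_{J/2}|\le CN^cAt\le t^{2/3}\le e^{-J}\qquad\text{for }J=2,4,\dots,N/2 .$$
Hence $\hat N\ge N/2$. If $\hat N=N/2$, the lemma follows from (21). Otherwise $\hat N\ge N$, and (7) yields
$$|\hat L-\hat L_N|\le e^{-2N}+e^{-4N}+\dots\le2t^{4/3}.$$
The lemma again follows from (21). $\square$

### A.4 Proofs of Proposition 3.2 and Corollary 3.1

For $Q\in\mathcal P$ close to $P$ and $N\in\{N(t)/2,N(t)\}$, we have, by Lemma A.1,
$$Q\psi_{N,Q}=0,\qquad\sup_x|\psi_{N,Q}(x)|\le C\log^c(1/t). \tag{22}$$

**Proof of Proposition 3.2(i).** Write $v=a^\top V_Pa$. If $nt^2<2\eta$, the right-hand side of (9) exceeds $3/e>1$. We may thus assume that $nt^2\ge2\eta$. For small $\rho$, this implies $t\ge n^{-3/4}$.

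Let $A^2=(1+\log K_0)/(2\eta)$. By (2),
$$Q^n(\|\mathbb P_n-Q\|>At)\le K_0e^{-A^2nt^2}\le e^{-nt^2/(2\eta)}\le e^{-nt^2/(2(v+\eta))}. \tag{23}$$

By Proposition 2.2(ii), there is an $N_1\ge N_0$ such that $\Gamma_{N_1}(P)^{-1}\le V_P+\frac\eta4I$. By Lemma A.1(ii) and Proposition 3.1(i), $\Gamma_{N_1}(Q)^{-1}\le V_P+\frac\eta2I$ for small $\rho$. Monotonicity extends this bound to all finer resolutions:
$$Q[\psi_{N,Q}\psi_{N,Q}^\top]\le B_N\Sigma_NB_N^\top=\Gamma_N(Q)^{-1}\le V_P+\tfrac\eta2I\qquad\text{for all }N\ge N_1 .$$

For small $\rho$, we have $N(t)/2\ge N_1$. Bernstein's inequality and (22) then give, for both $N=N(t)/2$ and $N=N(t)$,
$$Q^n\big(\mathbb P_n[a^\top\psi_{N,Q}]>t-3t^{4/3}\big)\le\exp\Big(-\frac{nt^2(1-3t^{1/3})^2}{2v+\eta+Ct\log^c(1/t)}\Big). \tag{24}$$
As $v$ is bounded over unit vectors $a$, the right-hand side is at most $e^{-nt^2/(2(v+\eta))}$ for all $a$ once $\rho$ is small.

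By Lemma 3.1, the event in (9) is contained in the union of the event in (23) and the two events in (24). This proves (9). $\square$

**Proof of Proposition 3.2(ii) and (iii).** Let $t_n\to0$, $nt_n^2\to\infty$ and $\|Q_n-P\|=O(t_n)$. Write $\psi_n^{(1)}$ and $\psi_n^{(2)}$ for $\psi_{N,Q_n}$ with $N=N(t_n)$ and $N=N(t_n)/2$, respectively.

By Lemma A.1, (19) and Proposition 3.1(i), the second moments and cross-moments of these functions under $Q_n$ differ from their counterparts at $P$ by $O(t_n\log^c(1/t_n))=o(1)$. Proposition 2.2(iii) then yields
$$Q_n\big[\psi_n^{(1)}\psi_n^{(1)\top}\big]\to V_P,\qquad Q_n\big[|\psi_n^{(1)}-\psi_n^{(2)}|^2\big]\to0. \tag{25}$$
Moreover, by Lemma 3.1 and (2), for each $A$ and all large $n$,
$$\big|\hat L-L_{Q_n}-\mathbb P_n\psi_n^{(1)}\big|\le3t_n^{4/3}+\big|\mathbb P_n(\psi_n^{(1)}-\psi_n^{(2)})\big| \tag{26}$$
outside an event of probability at most $K_0e^{-A^2nt_n^2}$.

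For (ii), take $t_n=n^{-2/5}$. Then $t_n^{4/3}=o(n^{-1/2})$, so by (25) the right-hand side of (26) is $o(n^{-1/2})$ in probability. By (22) and (25), the Lindeberg theorem applies to $n^{1/2}\mathbb P_n\psi_n^{(1)}$, with limit $\mathcal N(0,V_P)$.

For (iii), note that $t_n\sup|\psi_n^{(1)}|\to0$ by (22). Hence, for every $a\in\mathbb R^d$,
$$\frac1{nt_n^2}\log\mathrm E\exp\big(nt_n\,a^\top\mathbb P_n\psi_n^{(1)}\big)=t_n^{-2}\log Q_n\big[e^{t_na^\top\psi_n^{(1)}}\big]\to\tfrac12a^\top V_Pa .$$
When such a limit is finite and differentiable everywhere, the Gärtner–Ellis theorem gives the large deviation principle, with the convex conjugate of the limit as a good rate function (Dembo and Zeitouni 1998, Theorem 2.3.6). Since $\mathcal J_P$ is convex and lower semicontinuous, (4) shows that this conjugate is $\mathcal J_P/2$. So $\mathbb P_n\psi_n^{(1)}/t_n$ obeys the announced principle.

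The same computation for $\psi_n^{(1)}-\psi_n^{(2)}$ gives the limit zero for every $a$. Apply Chernoff's bound to each coordinate of that difference, and use (26) with arbitrarily large $A$. For every $\delta>0$, we obtain
$$\frac1{nt_n^2}\log Q_n^n\big(|\hat L-L_{Q_n}-\mathbb P_n\psi_n^{(1)}|>\delta t_n\big)\to-\infty .$$
This is exponential equivalence, which preserves a large deviation principle with a good rate function (Dembo and Zeitouni 1998, Theorem 4.2.13). $\square$

**Proof of Corollary 3.1.** By (4), the infimum of $\mathcal J_P$ equals $1/v$ over both $\{|a^\top H|>1\}$ and its closure. Proposition 3.2(iii) thus gives the limit in (i) along every admissible sequence $(t_n)$. Any admissible subsequence can be completed to such a sequence, so the limit holds jointly in $(n,t)$. Since $nt^2\to\infty$ for each fixed $t$, the iterated limits follow.

For (ii), we may assume, by passing to subsequences, that $\delta_n$ converges. If the limit is positive, use Proposition 3.2(ii). If it is zero, then $z_n:=\Phi^{-1}(1-\delta_n/2)$ satisfies $z_n^2\sim2\log(1/\delta_n)$. Apply (i) with $t=xz_nn^{-1/2}$, for fixed $x>0$. The probability of exceeding $t$ is eventually below $\delta_n$ if $x^2>v$, and eventually above $\delta_n$ if $x^2<v$. $\square$

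### A.5 Proof of Proposition 4.1

Let $Y_i=L_P^{-1}X_i$, and let $S$ be the sample covariance matrix of the $Y_i$, with divisor $n$. Put $m=1+\mathrm E|Z|^2$ and $b=(6m)^{1/2}$. Consider the event on which:

- the first two coordinates of $Y_1$ lie in $[bn^{1/2},2bn^{1/2}]$;
- its other coordinates are at most $n^{1/4}$ in absolute value;
- $n^{-1}\sum_{i\ge2}|Y_i|^2\le m$.

By independence, the tail assumption and the law of large numbers, this event has probability $e^{-o(n)}$.

On this event, for large $n$, we have $\|S-Y_1Y_1^\top/n\|_{\rm op}\le3m=b^2/2$. Hence $S_{12}\ge b^2/2$ and $\|S\|_{\rm op}\le9b^2$. Every matrix $U$ with $\|U-I\|_{\rm op}\le1/40$ then satisfies
$$(USU^\top)_{12}\ge b^2/2-9b^2\big(2/40+1/1600\big)>0 .$$
But $USU^\top$ is diagonal for $U=\check L^{-1}L_P$. Therefore $\|\check L^{-1}L_P-I\|_{\rm op}>1/40$ on the event, which forces $|\check L-L_P|>t_0$ for some $t_0>0$ depending only on $L_P$. $\square$
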